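# A Short Proof of the Optimal Threshold for Online Selection with Convex Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit online selection with convex costs (OSCC), in which an unknown number of items with values in $[v_{\min},v_{\max}]$ are accepted or rejected on arrival, at marginal costs $c_1\le\dots\le c_k$. A theorem of Tan, Yu and Boutaba says that exactly one threshold policy attains the best deterministic competitive ratio, and describes it by a system of equations. We give a short, self-contained proof. It covers every finite capacity $k$ with $c_1<v_{\min}<v_{\max}$ and $c_k<v_{\max}$. The statement itself needs these inequalities, and the last one can be arranged by lowering $k$. The proof rests on one recursion, whose solution serves as both the optimal policy and the optimal adversary.

## 1. INTRODUCTION

We consider the OSCC problem of Tan, Yu and Boutaba [1]. Items with values $v_1,\dots,v_T$ appear one by one, and each must be kept or discarded for good before the next is seen. The number $T$ is not known in advance. Keeping a set $\mathcal A$ of items yields the surplus $\sum_{t\in\mathcal A}v_t-f(|\mathcal A|)$, where $f$ is a convex cost.

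The main theorem of [1] identifies the optimal threshold policy, but is stated there without proof. The only earlier proof we know of is in the extended version by Tan, Yu, Boutaba and Leon-Garcia [2]. As outlined in [2, Section 1.2], it derives sufficient inequalities by the online primal-dual method and treats the resulting non-convex, mixed-integer design problem through a system of sufficient equations. It then builds a separate system of necessary equations from hard instances, and shows that the two systems coincide.

Our simplification is to write the flat and rising parts of the threshold as one recursion, Eq. (6) below. The integer at which the threshold starts to rise disappears from the construction, and the threshold becomes continuous in the target ratio. The intermediate value theorem then gives existence. No design problem has to be optimized, and no second system is needed.

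Several of the ingredients come from earlier work:

- *Online search* [3], [4]. Choosing reservation prices that equalize the worst-case ratios goes back to El-Yaniv et al. [3] and, for $k$ items, to Lorenz et al. [4]. Our adversary, which repeats a reservation price until it is accepted, is adapted from [4].
- *Allocation with production costs* [2], [5], [6]. Our bound on the offline optimum is the weak duality inequality behind the primal-dual analyses in [5], [6]. The ratios that we equalize appear in [2, Proposition 2].
- *Randomized and fractional variants* [7], [8]. Tuning the ratio until the last price reaches $v_{\max}$ is also used in [7], for a randomized lower bound. The fractional problem, where optimal designs need not be unique, is studied in [8].

No result from these papers is used as a step in our proof.

**(Competitive Ratio)** For an instance $\mathcal I$, let $\mathsf{ALG}(\mathcal I)$ be the surplus of an online algorithm and $\mathsf{OPT}(\mathcal I)$ the largest surplus of any set of items. For $\beta\ge1$, the algorithm is *$\beta$-competitive* if

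$$\mathsf{OPT}(\mathcal I)\le\beta\cdot\mathsf{ALG}(\mathcal I)\quad\text{for every }\mathcal I.\tag{1}$$

Its competitive ratio (CR) is the least such $\beta$, or $\infty$ if there is none.

**(Assumptions)** The first two assumptions are the model of [1]. The third is implicit in its theorem, as Section 2.2 explains.

**Assumption 1 (Bounded Values).** *All values lie in a known interval $[v_{\min},v_{\max}]$.*

**Assumption 2 (Convex Cost).** *At most $k$ items can be accepted, where $k$ is a positive integer. We have $f(0)=0$, and the marginal costs $c_m=f(m)-f(m-1)$ satisfy $0\le c_1\le\dots\le c_k$.*

**Assumption 3 (Non-degeneracy).** *$c_1<v_{\min}<v_{\max}$ and $c_k<v_{\max}$.*

**(Notations)** Write $x^+=\max\{x,0\}$. Since the marginal costs are non-decreasing, the conjugate of $f$ is

$$f^*(v)\triangleq\max_{m\in\{0,\dots,k\}}\{mv-f(m)\}=\sum_{i=1}^k(v-c_i)^+.\tag{2}$$

Thus $f^*$ is continuous, zero on $[0,c_1]$, and strictly increasing and unbounded on $[c_1,\infty)$. In particular, $f^*(v_{\min})>0$, and for $y\ge v_{\min}$ and $x\ge0$ the difference $f^*(x)-f^*(y)$ has the sign of $x-y$. An instance containing $k$ items of value $v$ has $\mathsf{OPT}\ge f^*(v)$.

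For a vector $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_k)$, define

$$S_m(\boldsymbol\lambda)\triangleq\sum_{i=0}^{m-1}(\lambda_i-c_{i+1}),\qquad 0\le m\le k.\tag{3}$$

This is the surplus from accepting items of values $\lambda_0,\dots,\lambda_{m-1}$.

## 2. MAIN RESULTS

### 2.1 Threshold Policy: $\mathsf{TP}_{\boldsymbol\lambda}$

While holding $m<k$ items, the policy $\mathsf{TP}_{\boldsymbol\lambda}$ accepts an item exactly when its value is at least $\lambda_m$. Once it holds $k$ items, it rejects everything.¹ The entry $\lambda_k$ affects no decision, so we normalize it to $v_{\max}$.

**Definition 1 (Thresholds).** *A* threshold *is a vector $\boldsymbol\lambda\in[v_{\min},v_{\max}]^{k+1}$ with $\lambda_k=v_{\max}$. It is an* admission threshold *if $v_{\min}=\lambda_0\le\lambda_1\le\dots\le\lambda_k$.*

¹ The pseudocode in [1] tests $m>k$. We follow the text of [1], which allows at most $k$ acceptances.

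### 2.2 Uniqueness and Optimality of $\mathsf{TP}_{\boldsymbol\lambda}$

The following is Theorem 1 of [1]. Its "only if" part is proved here for all thresholds, monotone or not.

**Theorem 1.** *Under Assumptions 1–3, let $\alpha^*$ be the best CR of any deterministic online algorithm. For a threshold $\boldsymbol\lambda^*$, the policy $\mathsf{TP}_{\boldsymbol\lambda^*}$ has CR $\alpha^*$ if and only if $\boldsymbol\lambda^*$ is an admission threshold with the following two properties.*

- *$\lambda_0^*=\dots=\lambda_\tau^*=v_{\min}$ and $\lambda_k^*=v_{\max}$, where $\tau$ is the least integer in $\{0,\dots,k-1\}$ with*

$$(\tau+1)v_{\min}-f(\tau+1)\ge f^*(v_{\min})/\alpha^*.\tag{4}$$

- *The numbers $\alpha^*,\lambda^*_{\tau+1},\dots,\lambda^*_k$ satisfy*

$$\alpha^*=\frac{f^*(\lambda^*_{\tau+1})}{(\tau+1)v_{\min}-f(\tau+1)},\qquad \alpha^*=\frac{f^*(\lambda^*_{m+1})-f^*(\lambda^*_m)}{\lambda^*_m-c_{m+1}}\quad(\tau<m<k).\tag{5}$$

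*Such a threshold exists. Given $\lambda_k^*=v_{\max}$, the system (5) has exactly one solution in positive reals. This holds both when $\tau$ is held fixed and when $\tau$ is recomputed from (4) for each candidate ratio.*

The proof obtains the optimal ratio and threshold from the recursion

$$\boxed{\,f^*(\lambda_m)=\max\{f^*(v_{\min}),\ \alpha\,S_m(\boldsymbol\lambda)\},\qquad m=0,\dots,k,\,}\tag{6}$$

with $\alpha$ chosen so that $\lambda_k=v_{\max}$. In words, each threshold is as high as the surplus already secured can justify, and never below $v_{\min}$.

**(Scope of the Statement)** Assumption 3 excludes no case in which the statement of [1] holds.

- The definition of an admission threshold in [1] requires a strict rise, and hence $v_{\min}<v_{\max}$.
- If $v_{\min}\le c_1$, the first denominator in (5) is not positive, so there is no positive solution. The condition $c_1<v_{\min}$ is explicit in [2].
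- If $c_1<v_{\min}$ but $c_k\ge v_{\max}$, no admission threshold has both properties. For $\tau<k-1$, the last fraction in (5) has a non-negative numerator and a non-positive denominator. The value $\tau=k-1$ is impossible, since $k-2$ would also satisfy (4).

In the last case, replace $k$ by the number of marginal costs below $v_{\max}$; a similar truncation is made in [2]. Acceptances beyond that number never add surplus, so neither $\mathsf{OPT}$ nor the best CR changes, and Theorem 1 applies. The same reduction handles $k=\infty$ whenever some marginal cost is at least $v_{\max}$.

Finally, if (4) holds with equality, then $\lambda^*_{\tau+1}=v_{\min}$ too. In that case the flat part of the threshold ends at index $\tau+1$ rather than $\tau$.

**(Example: Linear Cost)** Let $f(x)=\sigma x$ with $0\le\sigma<v_{\min}$. Then (6) reads $\lambda_m-\sigma=\max\{v_{\min}-\sigma,\ \alpha S_m/k\}$. So $S_m$ grows by $v_{\min}-\sigma$ per step until $m=n\triangleq\lceil k/\alpha\rceil$, and by the factor $1+\alpha/k$ afterwards. The condition $\lambda_k=v_{\max}$ becomes

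$$\frac{\alpha n}{k}\Big(1+\frac\alpha k\Big)^{k-n}=\frac{v_{\max}-\sigma}{v_{\min}-\sigma},$$

which is Eq. (9) of [1].

## 3. PROOF OF THEOREM 1

### 3.1 Existence of the Threshold

**Lemma 1.** *There are $\alpha>1$ and an admission threshold $\boldsymbol\lambda$ that satisfy (6), with $\lambda_m>c_{m+1}$ for all $m<k$.*

*Proof.* Since $S_m$ involves only earlier entries, (6) determines $\lambda_0=v_{\min}$ and then $\lambda_1,\dots,\lambda_k\ge v_{\min}$ as continuous functions of $\alpha\ge1$. Moreover, $\lambda_m$ is a non-decreasing function of $S_m$, the same function for every $m$. As $S_{m+1}-S_m=\lambda_m-c_{m+1}$, we get

$$\lambda_m>c_{m+1}\ \Rightarrow\ \lambda_{m+1}\ge\lambda_m,\qquad\quad \lambda_m\le c_{m+1}\ \Rightarrow\ \lambda_{m+1}\le\lambda_m.\tag{7}$$

At $\alpha=1$, every entry equals $v_{\min}$, because $mv_{\min}-f(m)\le f^*(v_{\min})$. At $\alpha=f^*(v_{\max})/(v_{\min}-c_1)>1$, we have $\lambda_1=v_{\max}>c_k$, so the first implication gives $\lambda_k\ge v_{\max}$. By continuity, some $\alpha>1$ gives $\lambda_k=v_{\max}$.

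For this $\alpha$, suppose that $\lambda_m\le c_{m+1}$ for some $m<k$. Repeated use of the second implication gives $\lambda_k\le c_k<v_{\max}$, a contradiction. Hence $\lambda_m>c_{m+1}$ for all $m<k$, and $\boldsymbol\lambda$ is non-decreasing by (7). ∎

Fix this pair $(\alpha,\boldsymbol\lambda)$ from now on, and write $S_m=S_m(\boldsymbol\lambda)$. By Lemma 1 and (6),

$$0=S_0<S_1<\dots<S_k,\qquad \alpha S_k=f^*(v_{\max}).\tag{8}$$

### 3.2 Optimality of the Threshold

**Lemma 2.** *$\mathsf{TP}_{\boldsymbol\lambda}$ is $\alpha$-competitive, and no deterministic online algorithm has a smaller CR. Hence $\alpha^*=\alpha$.*

*Proof.* (Upper bound) Suppose that the policy ends with $m$ items.

If $\lambda_m=v_{\min}$, then $m<k$ and nothing was rejected. Every item is worth at least $\lambda_m>c_{m+1}$, so keeping all $m$ items is optimal, and $\mathsf{ALG}=\mathsf{OPT}$.

Otherwise, $f^*(\lambda_m)=\alpha S_m$ by (6). Let $E\ge0$ be the total amount by which the accepted items exceeded the thresholds they faced, so that $\mathsf{ALG}=S_m+E$. No threshold used was above $\lambda_m$, and no rejected value was above $\lambda_m$ (for $m=k$, because $\lambda_k=v_{\max}$). Therefore $\sum_t(v_t-\lambda_m)^+\le E$. The surplus of any set $\mathcal A$ of at most $k$ items is then

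$$\big(\lambda_m|\mathcal A|-f(|\mathcal A|)\big)+\sum_{t\in\mathcal A}(v_t-\lambda_m)\ \le\ f^*(\lambda_m)+E\ =\ \alpha S_m+E\ \le\ \alpha\cdot\mathsf{ALG}.$$

(Lower bound) Take any deterministic algorithm. Offer it an item of value $\lambda_m$ whenever it holds $m$ items, and stop after $k$ consecutive rejections. It accepts at most $k$ items, so this produces a finite instance. If it ends with $m$ items, then $\mathsf{ALG}=S_m$ and the last $k$ items have value $\lambda_m$. By (6),

$$\mathsf{OPT}\ge f^*(\lambda_m)=\max\{f^*(v_{\min}),\ \alpha\cdot\mathsf{ALG}\}.$$

Since $f^*(v_{\min})>0$, inequality (1) can hold only if $\mathsf{ALG}>0$ and $\beta\ge\alpha$. ∎

### 3.3 Uniqueness of the Threshold

**Lemma 3.** *Let $0<\beta\le\alpha$, and let $\boldsymbol\mu$ be a positive vector with $\mu_k=v_{\max}$. Suppose that for each $m$, either $\mu_m=v_{\min}$ or $f^*(\mu_m)\le\beta S_m(\boldsymbol\mu)$. Then $\beta=\alpha$ and $\boldsymbol\mu=\boldsymbol\lambda$.*

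*Proof.* If $\mu_i\le\lambda_i$ for all $i<m$, then $\beta S_m(\boldsymbol\mu)\le\alpha S_m\le f^*(\lambda_m)$, so either alternative gives $\mu_m\le\lambda_m$. By induction, $\boldsymbol\mu\le\boldsymbol\lambda$ entrywise. At $m=k$ the second alternative applies, and

$$f^*(v_{\max})\le\beta S_k(\boldsymbol\mu)\le\beta S_k\le\alpha S_k=f^*(v_{\max}).$$

Equality holds throughout, which forces $\beta=\alpha$ and $\boldsymbol\mu=\boldsymbol\lambda$. ∎

*Proof of Theorem 1.* Lemma 2 shows that $\alpha^*=\alpha$ and that $\mathsf{TP}_{\boldsymbol\lambda}$ is optimal. Three claims remain.

**(No other threshold is optimal)** Let $\mathsf{TP}_{\boldsymbol\mu}$ be $\alpha$-competitive, and take any $m$ with $\mu_m>v_{\min}$. Offer $\mu_0,\dots,\mu_{m-1}$, followed by $k$ items of value $v\in[v_{\min},\mu_m)$. The policy accepts exactly the first $m$ items, so $f^*(v)\le\alpha S_m(\boldsymbol\mu)$. Letting $v\uparrow\mu_m$ verifies the hypothesis of Lemma 3 with $\beta=\alpha$. Hence $\boldsymbol\mu=\boldsymbol\lambda$.

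**($\boldsymbol\lambda$ has both properties)** By (8), there is a least $\tau\in\{0,\dots,k-1\}$ with $\alpha S_{\tau+1}\ge f^*(v_{\min})$. As $S_m$ is increasing, (6) splits into

$$\lambda_m=v_{\min}\quad(m\le\tau),\qquad\quad f^*(\lambda_m)=\alpha S_m\quad(m>\tau).$$

The first part gives $S_m=mv_{\min}-f(m)$ for $m\le\tau+1$, so $\tau$ is the least integer satisfying (4). The second part, taken at $m=\tau+1$ and then in consecutive differences, is (5). All denominators are positive by (8).

**(The system has no other solution)** Let $\beta,\mu_{\tau'+1},\dots,\mu_k$ be a positive solution of (5) with $\mu_k=v_{\max}$ and with $\tau'$ in place of $\tau$. Here $\tau'$ is either $\tau$ or the least integer satisfying (4) for the ratio $\beta$. Put $\mu_0=\dots=\mu_{\tau'}=v_{\min}$. Clearing denominators and summing gives

$$f^*(\mu_m)=\beta S_m(\boldsymbol\mu)\qquad(m>\tau').$$

If $\beta\le\alpha$, Lemma 3 gives $\beta=\alpha$ and $\boldsymbol\mu=\boldsymbol\lambda$, and then $\tau'=\tau$.

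Suppose that $\beta>\alpha$. Then $\tau$ also satisfies (4) for the ratio $\beta$. So for either choice of $\tau'$, we have $\tau'\le\tau$ and $\beta S_{\tau'+1}\ge f^*(v_{\min})$. In particular, $\mu_m=\lambda_m$ for $m\le\tau'$. If $m>\tau'$ and $\mu_i\ge\lambda_i$ for all $i<m$, then

$$f^*(\mu_m)=\beta S_m(\boldsymbol\mu)\ge\beta S_m\ge\max\{f^*(v_{\min}),\alpha S_m\}=f^*(\lambda_m),$$

so $\mu_m\ge\lambda_m$. By induction, this chain holds at $m=k$. There it gives $f^*(v_{\max})\ge\beta S_k>\alpha S_k$, contradicting (8).

Thus $\boldsymbol\lambda$ is both the only optimal threshold and the only threshold with the two properties. ∎

## 4. CONCLUSIONS AND FUTURE WORK

We proved the optimality and uniqueness theorem of [1] from the single recursion (6). Its solution exists by continuity, supplies both the policy and the adversary, and is unique by entrywise comparison.

The argument concerns deterministic algorithms only, since the adversary reacts to each decision. It does not reprove the randomized lower bounds of [2], [7] or the large-$k$ limit found in [2]. A natural next step is to see whether passing to the limit in (6) also shortens the proof of that limit.
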